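\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\clip}{\mathrm{clip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Pathwise Proof of the ODE Limit for\\ Online Neural Actor-Critic Algorithms}
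\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Lam, Sirignano and Wang: single-layer actor and critic networks, trained online on Markovian data, converge in distribution to the solution of an ordinary differential equation (ODE) with Gaussian initial condition as the width $N$ tends to infinity. The proof works on one sample path at a time. A path enters and leaves each state equally often, up to one visit. Together with one martingale bound, this shows that the visited states solve the linear equation for the stationary distribution in an integrated sense. An integration by parts lets us invert this equation even though the policy is being trained. We need no mixing estimate, no Poisson equation and no compactness argument in path space. The proof also removes the aperiodicity assumption, and it shows that the networks stay within $O_p(N^{-1/2})$ of the ODE solution started from their own initial outputs.
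\end{abstract}

\section{Introduction}

An actor-critic algorithm trains two models together \cite{KT}. The actor chooses the actions in a Markov decision process (MDP), and the critic estimates the value of those actions. In the online neural version both models are neural networks, and both take a gradient step after every observed transition. The main theorem of Lam, Sirignano and Wang \cite[Theorem 3.3]{LSW} describes this algorithm for wide networks. With $N$ hidden units and $\floor{Nt}$ steps, the outputs converge weakly, as processes in $t$, to the solution of a nonlinear ODE with a random initial condition.

A proof has to overcome three difficulties: (1) the outputs do not obey a closed recursion, since the networks are nonlinear in their parameters; (2) the initial outputs converge only in distribution; and (3) the samples are dependent, and their law is set by the actor which they are used to train. In \cite{LSW} these are handled by moment bounds and Taylor expansions, by relative compactness in a Skorokhod space, and by geometric ergodicity and a Poisson equation.

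We prove the whole theorem by a more elementary route. Apart from the classical limit theorems for the i.i.d.\ initialisation, the probability in the proof is a single second-moment bound, \eqref{eq:deltabound}. The rest is calculus on a fixed sample path. The paper \cite{LSW} goes on to study the limit ODE as $t\to\infty$. That is a separate, deterministic question, and we neither use nor reprove those results.

\subsection{Literature Review: ODE Limits with Markovian Data}

\paragraph{Actor-critic algorithms and wide networks}
The proof in \cite{LSW} builds on the weak convergence analysis of neural Q-learning in \cite{SS} and on the tabular actor-critic limit in \cite{WS}. The latter combines a Poisson equation with Gronwall's inequality, and our last step is a Gronwall comparison of the same kind. Georgoudios, Sirignano and Spiliopoulos \cite{GSS} have since obtained asymptotic expansions for the normalisations $N^{-\beta}$ with $1/2<\beta<1$, assuming ergodicity and Lipschitz stationary measures. The normalisation here is $N^{-1/2}$, that of the neural tangent kernel \cite{JGH}. The continuity argument by which we keep the parameters near their initial values is standard in this regime \cite{DZPS,COB}.

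\paragraph{Poisson equations and correctors}
The usual quantitative treatment of iterate-dependent Markov noise solves a Poisson equation for the drift and uses the solution to build a martingale \cite{BMP}. Luczak and Norris \cite{LN} obtain explicit error bounds for fluid limits in this way, controlling the solution through coupling times.

\paragraph{Occupation measures}
The closest precedent for our averaging step is the method of Kushner and Shwartz \cite{KS}, Kurtz \cite{Kurtz} and Borkar \cite{Borkar}. One extracts a limit of the occupation measures by compactness and recognises it as stationary from a balance equation. Approximate balance of empirical counts is also the basis of the theory of state-action frequencies \cite{AS,MT}. We take the balance equation from this literature and solve it at finite $N$, so that no limit has to be extracted. Measuring noise by its partial sums along a path goes back to Kushner and Clark \cite{KC}, and the matrix that we invert is classical \cite{Kemeny}.

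\subsection{Our Mathematical Approach}

Write $u\approx v$ when $\int_0^t(u-v)\,ds$ is uniformly small. By integration by parts, such a relation may be multiplied by any bounded Lipschitz function of time. Let $m_t$ be the point mass at the current state, as a row vector, and let $K_t$ be the transition matrix under the current policy. Then
\[
m_t\;\approx\; m_{t+1/N}\;\approx\; m_tK_t ,
\]
because the first difference telescopes and the second is a martingale increment, up to $O(1/N)$. If $\one$ is the row vector of ones and $J$ the matrix of ones, it follows that $m_t(I-K_t+J)\approx\one$, and hence
\[
m_t\;\approx\;\one(I-K_t+J)^{-1}.
\]
The right side is the stationary distribution of $K_t$. This is all the averaging that the proof needs.

Acting on columns, the same inverse would solve a Poisson equation, so the calculation is dual to the corrector method. The saving comes from the order of the steps. We first bound a martingale made of indicators, and only then multiply by quantities that depend on the networks. These multipliers need not be adapted or integrable. The feedback between actor and data therefore costs nothing, and no moment bounds on the trained networks are required.

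For difficulty (1), we interpolate the parameters linearly, so that the chain rule gives an exact equation for the outputs. For difficulty (2), we start the ODE from the networks' own initial outputs and apply the central limit theorem last. The table shows what replaces each part of the original proof.

\begin{center}
\begin{tabular}{p{0.56\textwidth}p{0.32\textwidth}}
\hline
In \cite{LSW} & Here\\
\hline
Moment bounds, Taylor remainders (Appendix A) & Chain rule, Lemma \ref{lem:lazy}\\
Geometric ergodicity, perturbation bounds (Appendix D) & One inverse, Lemma \ref{lem:inverse}\\
Poisson equation, block decompositions (Section 4.3.1) & Lemmas \ref{lem:multiply} and \ref{lem:average}\\
Relative compactness and identification of limit points (Sections 4.2 and 4.3, Appendix B) & Gronwall's inequality, continuous mapping\\
\hline
\end{tabular}
\end{center}

\subsection{Organisation of the analysis}

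Section \ref{s:algorithm} sets up the MDP and the algorithm, and Section \ref{s:main} states the theorem. The proof consists of Lemma \ref{lem:inverse} and Section \ref{s:derivation}.

\section{Actor-Critic Algorithms}\label{s:algorithm}

\subsection{Markov Decision Processes}

The MDP has states $\X\subset\R^{d_x}$, actions $\A\subset\R^{d_a}$, transition probabilities $p(x'|x,a)$, initial distribution $\rho_0$, reward $r:\X\times\A\to\R$ and discount factor $\gamma\in(0,1)$. We write $\xi=(x,a)\in\R^d$, where $d=d_x+d_a$. The actor is trained on the auxiliary transition probabilities
\[
\tilde p(x'|x,a)=\gamma\,p(x'|x,a)+(1-\gamma)\rho_0(x').
\]

\begin{assumption}\label{as:mdp}
The sets $\X$ and $\A$ are finite. The directed graph on $\X$ which has an edge $x\to x'$ whenever $p(x'|x,a)>0$ for some $a$ is strongly connected.
\end{assumption}

This is weaker than \cite[Assumption 2.7]{LSW}, which asks for connecting paths of one common length and so excludes periodic chains. We put $M=\#\X\cdot\#\A$ and identify functions on $\X\times\A$ with vectors in $\R^M$. The standard basis of $\R^M$ is $(e_\xi)$.

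\subsection{Policy acting on MDP}

A policy $g$ gives a probability distribution $g(x,\cdot)$ on $\A$ for each state $x$. It is \emph{fully supported} if all its entries are positive. It induces the transition matrix
\[
K_g(x,x')=\sum_a g(x,a)\,p(x'|x,a),
\]
and likewise $\tilde K_g$, with $\tilde p$ in place of $p$. For fully supported $g$ both matrices are irreducible, by Assumption \ref{as:mdp} and the inequality $\tilde p\ge\gamma p$. Distributions on $\X$ are row vectors, $\one$ is the row vector of ones, and $J=\one^\top\one$. Thus $mJ=\one$ for every distribution $m$.

\begin{lemma}\label{lem:inverse}
If $g$ is fully supported, then $I-K_g+J$ is invertible, and
\[
\ell^g=\one(I-K_g+J)^{-1}
\]
is the unique stationary distribution of $K_g$. For each $\kappa>0$, the inverse is a bounded Lipschitz function of $g$ on the set of policies with all entries at least $\kappa$. The same holds for $\tilde K_g$ and its stationary distribution $\tilde\ell^g$.
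\end{lemma}

\begin{proof}
Every finite stochastic matrix has a stationary distribution. Any such $\ell$ for $K_g$ satisfies $\ell(I-K_g+J)=\one$, so the formula and uniqueness will follow from invertibility. Suppose $(I-K_g+J)v=0$. Multiplying by $\ell$ gives $\one v=0$, so $Jv=0$ and $K_gv=v$. A state where $v$ is maximal then leads only to such states. By irreducibility $v$ is constant, and $\one v=0$ gives $v=0$. Finally, by Cramer's rule the entries of the inverse are rational functions of $g$ whose denominator does not vanish on the compact convex set in question. The proof for $\tilde K_g$ is the same.
\end{proof}

The state-action chains, with kernels $p(x'|x,a)g(x',a')$ and $\tilde p(x'|x,a)g(x',a')$, therefore have the stationary distributions
\begin{equation}\label{eq:stationary}
\pi^g(x,a)=\ell^g(x)g(x,a),\qquad \sigma^g_{\rho_0}(x,a)=\tilde\ell^g(x)g(x,a).
\end{equation}

\begin{remark}
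The equation $\tilde\ell^g=\gamma\tilde\ell^gK_g+(1-\gamma)\rho_0$ gives $\tilde\ell^g=(1-\gamma)\sum_{n\ge0}\gamma^n\rho_0K_g^n$. So $\sigma^g_{\rho_0}$ is the discounted visiting measure, normalised to mass one. In \cite{LSW} this symbol denotes the unnormalised measure in Definition 2.5, but the stationary distribution in Section 4.3, where the ODE is derived. We follow the second convention. Under the first, the actor equation in \eqref{eq:ode} needs a factor $1-\gamma$.
\end{remark}

\subsection{Online Neural Network Actor-critic Algorithm}

Let $\sigma:\R\to\R$ be the activation function. A hidden unit with outer weight $c\in\R$ and inner weight $w\in\R^d$ has the output
\[
\varphi(c,w)=\big(c\,\sigma(w\cdot\xi)\big)_{\xi\in\X\times\A}\in\R^M .
\]
After $k$ steps the critic has units $\omega^i_k=(C^i_k,W^i_k)$ and the actor has units $\theta^i_k=(B^i_k,U^i_k)$. The two networks are
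\[
Q^N_k=\frac1{\sqrt N}\sum_{i=1}^N\varphi(\omega^i_k),\qquad
P^N_k=\frac1{\sqrt N}\sum_{i=1}^N\varphi(\theta^i_k).
\]
An actor output $P$ and an exploration rate $\eta_t$ define the policies
\[
f[P](x,a)=\frac{e^{P(x,a)}}{\sum_{a'}e^{P(x,a')}},\qquad
g[t,P]=\frac{\eta_t}{\#\A}+(1-\eta_t)f[P].
\]
Put $f^N_k=f[P^N_k]$ and $g^N_k=g[k/N,P^N_k]$.

The algorithm follows two trajectories, started from $x_0,\tilde x_0\sim\rho_0$. At step $k$ it observes a transition $y_k=(x_k,a_k,x_{k+1})$ of the first and a transition $\tilde y_k=(\tilde x_k,\tilde a_k,\tilde x_{k+1})$ of the second. Let $\F_k$ be generated by the initial parameters, the initial states and the transitions of the steps before $k$. For $y=(x,a,x')$, the sampling rule is
\begin{equation}\label{eq:sampling}
\begin{aligned}
\Prob(y_k=y\mid\F_k)&=\ind{x_k=x}\,g^N_k(x,a)\,p(x'|x,a),\\
\Prob(\tilde y_k=y\mid\F_k)&=\ind{\tilde x_k=x}\,g^N_k(x,a)\,\tilde p(x'|x,a).
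\end{aligned}
\end{equation}
Write $\xi_k=(x_k,a_k)$ and $\tilde\xi_k=(\tilde x_k,\tilde a_k)$, and let $\alpha>0$. The critic takes a temporal difference step and the actor takes a policy gradient step:\footnote{This is the algorithm of \cite{LSW} with $\lambda=1$. The update of $U^i$ displayed there has $\tilde a_k$ in place of the summation variable in one argument of $\sigma'$. We use the gradient, as computed just before that display and as used in Appendix A.3 of \cite{LSW}.}
\begin{equation}\label{eq:updates}
\begin{aligned}
\omega^i_{k+1}&=\omega^i_k+\frac{\alpha}{N}\Big[r(\xi_k)+\gamma\sum_{a}g^N_k(x_{k+1},a)Q^N_k(x_{k+1},a)-Q^N_k(\xi_k)\Big]\nabla_{\omega^i}Q^N_k(\xi_k),\\
\theta^i_{k+1}&=\theta^i_k+\frac{\zeta_{k/N}}{N}\,\clip\big(Q^N_k(\tilde\xi_k)\big)\,\nabla_{\theta^i}\log f^N_k(\tilde\xi_k).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:regular}
The activation $\sigma$ is twice continuously differentiable, and $\sigma,\sigma',\sigma''$ are bounded. The rates $\zeta,\eta:[0,\infty)\to(0,1]$ and the function $\clip:\R\to\R$ are Lipschitz.
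\end{assumption}

This covers all the choices in \cite{LSW}. There $\zeta_t=(1+t)^{-\beta}$ with $0<\beta\le1$, the rate $\eta_t$ is $(1+\log^2(1+t))^{-1}$ or $(1+t)^{-\varepsilon}$ with $\varepsilon>0$, and $\clip$ is the projection onto $[0,2/(1-\gamma)]$.

\section{Main Result}\label{s:main}

\begin{assumption}\label{as:init}
The pairs $(\omega^i_0,\theta^i_0)$, $i\ge1$, are i.i.d.\ with law $\nu_0\otimes\mu_0$. They satisfy $|C^i_0|,|B^i_0|\le1$ and $\E\varphi(\omega^i_0)=\E\varphi(\theta^i_0)=0$.
\end{assumption}

By the central limit theorem, $P^N_0$ and $Q^N_0$ converge jointly in distribution to independent centred Gaussian vectors $\mathcal G$ and $\mathcal H$. The centring condition holds, for example, when the outer weights have mean zero and are independent of the inner weights. It is how the mean-zero hypothesis of \cite{LSW} has to be read: the theorem there asserts these Gaussian limits, and without centring the initial outputs grow like $\sqrt N$.

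Let $\mu^N_k$ and $\nu^N_k$ be the empirical measures of $(\theta^i_k)_{i\le N}$ and $(\omega^i_k)_{i\le N}$. The rescaled process
\[
X^N_t=\big(\mu^N_{\floor{Nt}},\,\nu^N_{\floor{Nt}},\,Q^N_{\floor{Nt}},\,P^N_{\floor{Nt}}\big)
\]
takes values in $E=\mathcal M(\R^{1+d})^2\times\R^{2M}$, where $\mathcal M$ denotes the probability measures. The metric $d_E$ is the sum of the two L\'evy--Prokhorov distances and the Euclidean distance, and $D_E([0,T])$ is the Skorokhod space. With $D\varphi$ the Jacobian of $\varphi$, the neural tangent kernel is $A(\nu)=\int D\varphi\,D\varphi^\top d\nu$, that is,
\[
A(\nu)_{\xi,\xi'}=\int\big[\sigma(w\cdot\xi)\sigma(w\cdot\xi')+c^2\sigma'(w\cdot\xi)\sigma'(w\cdot\xi')\,\xi\cdot\xi'\big]\,\nu(dc,dw).
\]
Writing $f_t=f[P_t]$ and $g_t=g[t,P_t]$, the limit ODE is
\begin{equation}\label{eq:ode}
\begin{aligned}
\frac{dQ_t}{dt}(\xi)&=\alpha\sum_{\xi'}A(\nu_0)_{\xi,\xi'}\Big[r(\xi')+\gamma\sum_{x,a}p(x|\xi')g_t(x,a)Q_t(x,a)-Q_t(\xi')\Big]\pi^{g_t}(\xi'),\\
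\frac{dP_t}{dt}(\xi)&=\zeta_t\sum_{\xi'=(x',a')}\clip(Q_t(\xi'))\Big[A(\mu_0)_{\xi,\xi'}-\sum_{a}f_t(x',a)A(\mu_0)_{\xi,(x',a)}\Big]\sigma^{g_t}_{\rho_0}(\xi').
\end{aligned}
\end{equation}

\begin{theorem}[ODE limit of the critic and actor networks]\label{thm:main}
Let Assumptions \ref{as:mdp}, \ref{as:regular} and \ref{as:init} hold, and let $T>0$.
\begin{enumerate}
\item[(i)] For each initial value $z\in\R^{2M}$, the system \eqref{eq:ode} has a unique solution $(Q_t,P_t)=\Phi_t(z)$ on $[0,T]$.
\item[(ii)] As $N\to\infty$, the process $X^N$ converges weakly in $D_E([0,T])$ to
\[
\big(\mu_0,\,\nu_0,\,\Phi_t(\mathcal H,\mathcal G)\big)_{t\in[0,T]}.
\]
\item[(iii)] The outputs satisfy
\[
\sup_{t\le T}\big|(Q^N_{\floor{Nt}},P^N_{\floor{Nt}})-\Phi_t(Q^N_0,P^N_0)\big|=O_p(N^{-1/2}),
\]
meaning that $\sqrt N$ times the left side is bounded in probability.
\end{enumerate}
\end{theorem}

With $\mu_0=\nu_0$, parts (i) and (ii) give \cite[Theorem 3.3]{LSW}. Part (iii) is not in \cite{LSW}, and it is the means by which we prove (ii).

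\section{Derivation of the limit ODEs}\label{s:derivation}

The proof has four steps:
\begin{enumerate}
\item We write an exact differential equation for the outputs and bound its terms, whatever the data.
\item We average over the data by solving the balance equation.
\item We check that the limit ODE is well posed.
\item We compare the two equations by Gronwall's inequality.
\end{enumerate}

Fix $T,R>0$. The letter $C$ denotes a constant that may depend on $T$, $R$ and the model, but not on $N$ or on the outcome. We write $Z_k=(Q^N_k,P^N_k)$. \emph{In a function of $t$, the index $k$ always means $\floor{Nt}$.}

\subsection{Evolution of the Prelimit Processes}

For $z=(Q,P)$ and $y=(x,a,x')$, with $f=f[P]$ and $g=g[t,P]$, define
\begin{align*}
h(t,z,y)&=\alpha\Big[r(x,a)+\gamma\sum_{a'}g(x',a')Q(x',a')-Q(x,a)\Big]e_{(x,a)},\\
\tilde h(t,z,y)&=\zeta_t\,\clip(Q(x,a))\Big[e_{(x,a)}-\sum_{a'}f(x,a')e_{(x,a')}\Big].
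\end{align*}
Both functions are bounded by $C(1+|z|)$ and are Lipschitz in $(t,z)$ on bounded sets. With the block diagonal matrix $\bA=\mathrm{diag}(A(\nu_0),A(\mu_0))$, the ODE \eqref{eq:ode} reads $\dot z=F(t,z)$, where
\begin{equation}\label{eq:F}
F(t,z)=\bA\sum_{y=(x,a,x')}
\begin{pmatrix}\pi^g(x,a)\,p(x'|x,a)\,h(t,z,y)\\[2pt] \sigma^g_{\rho_0}(x,a)\,\tilde p(x'|x,a)\,\tilde h(t,z,y)\end{pmatrix}.
\end{equation}

We treat the two networks as one, with units $\vartheta^i_k=(\omega^i_k,\theta^i_k)$ and unit output $\psi(\omega,\theta)=(\varphi(\omega),\varphi(\theta))$. The bracket in $\tilde h$ is the gradient of $\log f[P](x,a)$ with respect to $P$. Hence the updates \eqref{eq:updates} are
\[
\vartheta^i_{k+1}=\vartheta^i_k+N^{-3/2}D\psi(\vartheta^i_k)^\top\bh_k,\qquad
\bh_k=\begin{pmatrix}h(k/N,Z_k,y_k)\\ \tilde h(k/N,Z_k,\tilde y_k)\end{pmatrix}.
\]
Let $\vartheta^i(t)$ interpolate linearly between the values $\vartheta^i(j/N)=\vartheta^i_j$, and put
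\[
Z(t)=(Q(t),P(t))=\frac1{\sqrt N}\sum_{i=1}^N\psi(\vartheta^i(t)),
\qquad
\bA^N(t)=\frac1N\sum_{i=1}^ND\psi(\vartheta^i(t))\,D\psi(\vartheta^i_k)^\top .
\]
Then $Z(j/N)=Z_j$. Taking right derivatives at the grid points, the chain rule gives the exact equations
\begin{equation}\label{eq:exact}
\dot\vartheta^i(t)=N^{-1/2}D\psi(\vartheta^i_k)^\top\bh_k,\qquad \dot Z(t)=\bA^N(t)\,\bh_k .
\end{equation}

\begin{lemma}\label{lem:lazy}
There are constants $C$ and $N_0$ such that, if $|Z_0|\le R$ and $N\ge N_0$, then for all $t\le T$
\[
|Z(t)|+|\dot Z(t)|+|\bh_k|\le C,\qquad
\max_i|\vartheta^i(t)-\vartheta^i_0|+|\bA^N(t)-\bA^N(0)|\le\frac C{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Row $\xi$ of $D\varphi(c,w)$ is $(\sigma(w\cdot\xi),\,c\,\sigma'(w\cdot\xi)\xi^\top)$. So $D\psi$ is bounded and Lipschitz on the convex set where both outer weights lie in $[-2,2]$. Let $\tau$ be the largest time in $[0,T]$ up to which $\max_i|\vartheta^i(t)-\vartheta^i_0|\le1$. On $[0,\tau]$ every unit lies in that set, so \eqref{eq:exact} gives
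\[
|\dot Z(t)|\le C|\bh_k|\le C\Big(1+\sup_{s\le t}|Z(s)|\Big).
\]
By Gronwall's inequality, $Z$, $\dot Z$ and $\bh_k$ are bounded on $[0,\tau]$ by a constant that does not depend on $\tau$. The first equation in \eqref{eq:exact} then gives $|\vartheta^i(t)-\vartheta^i_0|\le C/\sqrt N$ on $[0,\tau]$. Once $C/\sqrt N<1$, continuity forces $\tau=T$. The bound on $\bA^N$ follows because $D\psi$ is bounded and Lipschitz on the set above.
\end{proof}

\subsection{Identification of the Limit}\label{s:identify}

Let $\Delta_j$ be the vector, indexed by $y=(x,a,x')$, with entries
\[
\Delta_j(y)=\ind{y_j=y}-\Prob(y_j=y\mid\F_j),
\]
and define $\tilde\Delta_j$ from $\tilde y_j$ in the same way. All errors will be bounded by the single random variable
\[
\delta_N=\frac1{\sqrt N}+|\bA^N(0)-\bA|+\max_{n\le NT}\Big|\frac1N\sum_{j<n}(\Delta_j,\tilde\Delta_j)\Big|.
\]
The matrix $\bA^N(0)$ is an average of $N$ bounded i.i.d.\ matrices with mean $\bA$, and the $(\Delta_j,\tilde\Delta_j)$ are bounded martingale differences. Adding variances and using Doob's $L^2$ inequality, we get
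\begin{equation}\label{eq:deltabound}
\E\,\delta_N^2\le C/N .
\end{equation}
For the rest of this subsection, let $N\ge N_0$ and fix an outcome with $|Z_0|\le R$.

\begin{definition}
For bounded measurable functions $u,v$ on $[0,T]$, scalar or vector valued, write $u\approx v$ if
\[
\sup_{t\le T}\Big|\int_0^t(u_s-v_s)\,ds\Big|\le C\delta_N .
\]
\end{definition}

Such relations can be added and chained a fixed number of times, and $u\approx v$ holds whenever $\sup|u-v|\le C\delta_N$. They can also be multiplied.

\begin{lemma}\label{lem:multiply}
Let $\Lambda$ be a scalar, vector or matrix function on $[0,T]$, of compatible size, whose norm and Lipschitz constant are at most $C$. If $u\approx v$, then $u\Lambda\approx v\Lambda$.
\end{lemma}

\begin{proof}
With $S_t=\int_0^t(u_s-v_s)\,ds$, integration by parts gives
\[
\int_0^t(u_s-v_s)\Lambda_s\,ds=S_t\Lambda_t-\int_0^tS_s\dot\Lambda_s\,ds .\qedhere
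\]
\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
Let $\bar g_t=g[t,P(t)]$. For every $y=(x,a,x')$,
\[
\ind{y_k=y}\approx\pi^{\bar g_t}(x,a)\,p(x'|x,a),\qquad
\ind{\tilde y_k=y}\approx\sigma^{\bar g_t}_{\rho_0}(x,a)\,\tilde p(x'|x,a).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lazy}, the map $t\mapsto\bar g_t$ is $C$-Lipschitz, and in particular $|\bar g_t-g^N_k|\le C/N$. Its entries are at least $\kappa=\min_{s\le T}\eta_s/\#\A>0$. So by Lemma \ref{lem:inverse}, the matrix $(I-K_{\bar g_t}+J)^{-1}$ is an admissible multiplier in Lemma \ref{lem:multiply}.

Let $m_t$ be the row vector with entries $m_t(x)=\ind{x_k=x}$. The definition of $\delta_N$ gives $\Delta_k\approx0$, since the last incomplete step adds at most $C/N$ to the integral. By \eqref{eq:sampling}, this yields
\begin{equation}\label{eq:sample}
\ind{y_k=(x,a,x')}\approx m_t(x)\,\bar g_t(x,a)\,p(x'|x,a).
\end{equation}
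Sum over $x$ and $a$. The left side becomes $\ind{x_{k+1}=x'}$, so $m_{t+1/N}\approx m_tK_{\bar g_t}$. We also have $m_{t+1/N}\approx m_t$, because
\[
\Big|\int_0^t(m_{s+1/N}-m_s)\,ds\Big|=\Big|\int_t^{t+1/N}m_s\,ds-\int_0^{1/N}m_s\,ds\Big|\le\frac2N .
\]
Hence $m_t(I-K_{\bar g_t})\approx0$. Adding the identity $m_tJ=\one$ gives $m_t(I-K_{\bar g_t}+J)\approx\one$. Multiplying by the inverse, we obtain
\[
m_t\approx\one(I-K_{\bar g_t}+J)^{-1}=\ell^{\bar g_t}.
\]
Multiply entry $x$ of this relation by $\bar g_t(x,a)p(x'|x,a)$. By \eqref{eq:sample} and \eqref{eq:stationary}, the result is the first claim. The same argument with $\tilde x_k,\tilde y_k,\tilde\Delta_k,\tilde p,\tilde K$ gives the second.
\end{proof}

\begin{proposition}\label{prop:approx}
We have $\dot Z(t)\approx F(t,Z(t))$.
\end{proposition}

\begin{proof}
In $\dot Z(t)=\bA^N(t)\bh_k$, replace $\bA^N(t)$ by $\bA$, and replace the arguments $(k/N,Z_k)$ in $\bh_k$ by $(t,Z(t))$. By Lemma \ref{lem:lazy} the change is at most $C\delta_N$, uniformly in $t$. Thus
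\[
\dot Z(t)\approx\bA\sum_y
\begin{pmatrix}\ind{y_k=y}\,h(t,Z(t),y)\\[2pt] \ind{\tilde y_k=y}\,\tilde h(t,Z(t),y)\end{pmatrix}.
\]
Again by Lemma \ref{lem:lazy}, the functions $h(t,Z(t),y)$ and $\tilde h(t,Z(t),y)$ are bounded by $C$ and are $C$-Lipschitz in $t$. Lemma \ref{lem:multiply} therefore lets us replace the indicators by their averages from Lemma \ref{lem:average}. This gives \eqref{eq:F}.
\end{proof}

\subsection{Existence and uniqueness for the limit ODEs}

For $t\le T$ and any $P$, the entries of $g[t,P]$ are at least $\kappa$. By Lemma \ref{lem:inverse}, \eqref{eq:stationary} and \eqref{eq:F}, the field $F$ is Lipschitz on bounded subsets of $[0,T]\times\R^{2M}$ and satisfies $|F(t,z)|\le C(1+|z|)$. The Picard--Lindel\"of theorem and Gronwall's inequality give part (i) of Theorem \ref{thm:main}. They also show that $|\Phi_t(z)|\le C$ for $|z|\le R$ and $t\le T$, and that $\Phi:\R^{2M}\to C([0,T];\R^{2M})$ is continuous.

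\subsection{Proof of convergence}

We compare $X^N$ with the process $Y^N_t=(\mu^N_0,\nu^N_0,\Phi_t(Z_0))$, which depends only on the initialisation. Put $\mathcal D_N=\sup_{t\le T}d_E(X^N_t,Y^N_t)$.

Suppose that $|Z_0|\le R$ and $N\ge N_0$. Both $Z(t)$ and $\Phi_t(Z_0)$ stay in a ball of radius $C$, on which $F$ is Lipschitz. Proposition \ref{prop:approx} therefore gives
\[
|Z(t)-\Phi_t(Z_0)|\le C\delta_N+C\int_0^t|Z(s)-\Phi_s(Z_0)|\,ds .
\]
By Gronwall's inequality the left side is at most $C\delta_N$. By Lemma \ref{lem:lazy}, we have $|Z_k-Z(t)|\le C/N$, and each atom of $\mu^N_k$ and $\nu^N_k$ has moved by at most $C/\sqrt N$. These measures are thus within L\'evy--Prokhorov distance $C/\sqrt N$ of $\mu^N_0$ and $\nu^N_0$. Altogether,
\[
\mathcal D_N\le C\delta_N\qquad\text{on the event }\{|Z_0|\le R\}.
\]
Assumption \ref{as:init} gives $\E|Z_0|^2=\E|\psi(\vartheta^1_0)|^2<\infty$. By \eqref{eq:deltabound} and Chebyshev's inequality, for $L>0$ and $N\ge N_0$,
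\[
\Prob\big(\sqrt N\,\mathcal D_N>L\big)\le\frac{\E|\psi(\vartheta^1_0)|^2}{R^2}+\frac{C}{L^2}.
\]
Taking first $R$ and then $L$ large shows that $\mathcal D_N=O_p(N^{-1/2})$. This proves (iii).

The empirical measures $(\mu^N_0,\nu^N_0)$ of the i.i.d.\ initialisation converge weakly to $(\mu_0,\nu_0)$ almost surely \cite[Theorem 11.4.1]{Dudley}, and $Z_0$ converges in distribution to $(\mathcal H,\mathcal G)$. The first limit is deterministic, so the convergence is joint. Since $\Phi$ is continuous, $Y^N$ converges weakly in $D_E([0,T])$ to the process in (ii). The Skorokhod distance between $X^N$ and $Y^N$ is at most $\mathcal D_N$, which tends to zero in probability. Hence $X^N$ has the same weak limit \cite[Theorem 3.1]{Billingsley}. This proves (ii) and completes the proof of Theorem \ref{thm:main}. \qed

\section{Conclusion}

The ODE limit of the online neural actor-critic algorithm rests on two facts. Each hidden unit moves by $O_p(N^{-1/2})$, whatever the data. The visited states satisfy an approximate balance equation, which can be solved along the sample path because the policy is Lipschitz in time. The law of the chain under a fixed policy never has to converge, which is why periodic MDPs are allowed.

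The argument uses the finiteness of the state and action spaces, and its constants grow with $T$. The rate in Theorem \ref{thm:main}(iii) measures the error accumulated in training, and does not include the error of the Gaussian approximation at time zero. Bounds that are uniform in $T$ would require stability properties of the limit ODE.

\end{document}
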